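# Approximation thresholds for multi-dimensional assignment problems with few cliques

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of the $k$-dimensional assignment problem consists of $k$ sets of $p$ points each, to be split into $p$ cliques that contain one point of every set. We minimize the total length of shortest spanning trees (tree costs) or of shortest tours (tour costs) of the cliques. Bandelt, Crama and Spieksma obtained ratios linear in $k$ under the triangle inequality, and asked whether a constant ratio is possible. We show that it is not, unless P = NP, even in the Euclidean plane. More precisely, let $p\ge2$ be fixed and let $k$ be part of the input. If the Unique Games Conjecture holds and P ≠ NP, the approximation threshold is exactly $2p-1$ for metric tree costs, exactly $p$ for planar tour costs, and between $p$ and $p+1$ for metric tour costs. For $p\ge4$, the lower bounds follow from P ≠ NP alone if $p$ is replaced in them by the largest odd integer below $p$. Under the $\tau$-relaxed triangle inequality, with $\tau\ge1$ fixed, the threshold has order $p^{1+\log_2\tau}$ for both cost functions, unless P = NP.

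*Key words:* Multi-dimensional assignment; Relaxed triangle inequality; Hardness of approximation; Worst-case performance

## 1. Introduction

Let $k\ge3$, and let $(V,E)$ be a complete $k$-partite graph whose parts $X_0,\dots,X_{k-1}$ have $p$ vertices each. A *clique* is a set with exactly one vertex in each part, and an *assignment* is a partition of $V$ into $p$ cliques. Every edge $\{u,v\}$ has a length $d(u,v)\ge0$, and the cost $c(X)$ of a clique $X$ is computed from the lengths of its edges. We seek an assignment $M$ minimizing $c(M)=\sum_{X\in M}c(X)$, and we write $M_{\rm opt}$ for an optimal one.

Bandelt, Crama and Spieksma [4] analyzed this problem for four cost functions. Under the triangle inequality, their multiple-hub heuristic has ratio below 2 for sum and star costs, but ratio about $k/2$ for tree and tour costs. After their Theorem 3.3 they ask whether some polynomial algorithm has a constant ratio in the latter two cases.

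The case $p=2$ was later studied as network optimization on partitioned pairs of points. Arkin et al. [2] gave constant ratios, among them $3+\varepsilon$ for tours in the plane. Johnson [15] obtained the ratios 3 for trees and 4 for tours in general metrics. For these min-sum problems, the lower bounds in [2, 15] are NP-hardness for trees and the factor $123/122$, inherited from the traveling salesman problem, for tours. For larger $p$, Biniaz, Maheshwari and Smid [6] treat a bottleneck objective.

Our aim is to find the best possible ratio as a function of $p$. We give algorithms whose ratios do not depend on $k$, and we prove matching or nearly matching lower bounds. Since these grow with $p$, the question of [4] has a negative answer unless P = NP. For $p=2$, we lower the ratios for tours to $3+\varepsilon$ in general metrics and to $2+\varepsilon$ in the plane. Under the Unique Games Conjecture, it is NP-hard to improve the planar constant 2 or Johnson's constant 3 for trees.

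Section 2 fixes the cost functions and the source of hardness. Section 3 describes two heuristics and states all results. The heuristics are analyzed in Sections 4 and 5, and the hard instances are built in Sections 6 and 7. Section 8 proves a theorem on hypergraphs that frees the lower bounds from the conjecture, at a small loss.

As in [4], we say that $d$ satisfies the *$\tau$-inequality* if
$$d(u,v)\le\tau\,(d(u,w)+d(w,v))\tag{1.1}$$
for every *triangle* $\{u,v,w\}$, that is, for any three vertices from three different parts. We always take $\tau\ge1$ and put $d(v,v)=0$. The case $\tau=1$ is the triangle inequality. Our algorithms need only (1.1), and no distances within a part. Logarithms are to the base 2, and $[r]=\{1,\dots,r\}$.

## 2. Cost functions and hardness assumptions

**Tree costs.** The tree cost $c_{\rm tree}(S)$ of a subset $S$ of a clique is the minimum length of a tree with vertex set $S$.

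**Tour costs.** The tour cost $c_{\rm tour}(S)$ is the minimum length of a cycle with vertex set $S$. If $|S|=2$, the single edge is counted twice. Both costs are zero if $|S|\le1$.

**A gap problem.** Consider an $r$-uniform hypergraph on a set $W$ of $n$ vertices. A *cover* is a subset of $W$ meeting every hyperedge. A *partial coloring* is a map $\chi:W\to[r]\cup\{*\}$ such that no color from $[r]$ occurs twice in a hyperedge. Vertices mapped to $*$ are *uncolored*. The problem ${\rm Gap}(r,s,\delta)$ is to distinguish the following two cases.

* **Yes:** some partial coloring leaves at most $\delta n$ vertices uncolored.
* **No:** every cover has at least $(s/r-\delta)n$ vertices.

Bansal and Khot [5] proved that Khot's Unique Games Conjecture [17] implies
$${\rm Gap}(r,r,\delta)\text{ is NP-hard for all }r\ge2\text{ and }\delta>0.\tag{2.1}$$

Without the conjecture, strong bounds are known for the size of a minimum cover [8], and optimal ones have recently been obtained for $r\ge4$ [16] and announced for graphs [22]. Our reductions need the partial coloring as well as a gap in the size of a cover. The unconditional structural results of [14, 23] do not supply it either, because their hyperedges have more vertices than there are colors. We therefore prove what we need (Theorem 3.5).

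## 3. Approximation algorithms and their limits

The *threshold* of a class of instances is the infimum of the ratios attainable on it in polynomial time. The hub heuristics of [4] do not reach the thresholds found below, since their ratios can be quadratic in $p$ (Example 4.1).

**The net heuristic.** We give every clique several hubs, which may come from different parts. Fix $\varepsilon>0$ and put $m=\lceil4p^2/\varepsilon\rceil$. A *hub system* is a sequence $N=(N_1,\dots,N_p)$ of disjoint nonempty sets of at most $m$ vertices, each of which meets every part at most once.

*Step 1.* For every hub system $N$ and every $i$, find a minimum length perfect matching between $[p]$ and $X_i$. If $N_a$ contains a vertex of $X_i$, then $a$ must be matched to that vertex, at length zero. Otherwise the pair $(a,u)$ has length $\min_{h\in N_a}d(h,u)$.

*Step 2.* Let $Y_a$ consist of the $k$ vertices matched to $a$, and let $M_N=\{Y_1,\dots,Y_p\}$. Let $\ell(N)$ be the largest of the lengths of the $k$ matchings.

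*Step 3.* Return a cheapest assignment $M_N$, denoted by $M_{\rm net}$.

For fixed $p$ and $\varepsilon$ there are polynomially many hub systems, so for tree costs the heuristic runs in polynomial time.

**Theorem 3.1.** *For tree costs and lengths satisfying the triangle inequality, $c(M_{\rm net})\le(2p-1+\varepsilon)\,c(M_{\rm opt})$.* (See (4.3) below.)

For tour costs, Step 3 has to evaluate tours. The time for this is disregarded in [4]. We give the bound under that convention, and two bounds that do without it.

**Theorem 3.2.** *Fix $p$ and $\varepsilon>0$, and consider tour costs and lengths satisfying the triangle inequality.*

(a) *We have $c(M_{\rm net})\le(p+\varepsilon)\,c(M_{\rm opt})$.*

(b) *If a shortest tour of a clique can be approximated within $\alpha$ in polynomial time, then an assignment together with tours of total length at most $\alpha(p+\varepsilon)\,c(M_{\rm opt})$ can be found in polynomial time.*

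(c) *An assignment of cost at most $(p+1+\varepsilon)\,c(M_{\rm opt})$ can always be found in polynomial time.*

(See (4.4) and (4.5) below.)

One may take $\alpha=3/2$ in general [7], and any $\alpha>1$ in the Euclidean plane [3].

**The block heuristic.** When $\tau>1$, a subset of a clique can cost far more than the clique itself, so we must prevent a clique from skipping many consecutive points. We use the device of coloring blocks that was applied to bottleneck problems in [2, 6].

Call a set of vertices *balanced* if it meets all parts in the same number of vertices. The set $V$ is balanced, and so are complements and disjoint unions of balanced sets. For a family with these properties and any nonnegative edge lengths, the algorithm of Goemans and Williamson [13] finds a spanning forest with balanced components. Its length is at most twice that of any spanning subgraph with balanced components.

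*Step 1.* For every vertex $u$, choose a triangle $\Delta(u)=\{u,u',u''\}$ minimizing $\rho(u)=d(u,u')+d(u,u'')$. Put $d^+(u,v)=d(u,v)+\rho(u)+\rho(v)$ for $\{u,v\}\in E$.

*Step 2.* Apply the algorithm of [13] to $(V,E)$ with lengths $d^+$, obtaining a forest $F$.

*Step 3.* Root each tree $T$ of $F$ and follow its closed depth-first walk. List a vertex of even depth at its first visit, and a vertex of odd depth at its last visit. Cut the list into $k$ consecutive blocks of $p_T=|V(T)|/k$ vertices.

*Step 4.* Regard each vertex of $T$ as an edge joining its part to its block. Decompose the resulting $p_T$-regular bipartite multigraph into perfect matchings, by König's theorem. Each matching is a clique. Return the set $M_{\rm block}$ of all these cliques.

The running time is polynomial in both $k$ and $p$.

**Theorem 3.3.** *For tree or tour costs and lengths satisfying the $\tau$-inequality with $\tau\ge1$,*
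$$c(M_{\rm block})\le80\,p\,\tau^{\lceil\log p\rceil+8}\,c(M_{\rm opt}).$$
(See (5.4) below.)

The bounds (6.6) and (7.2) of [4] are $(k-1)\tau^{\lceil\log(k-1)\rceil}$. Thus $k$ can be replaced by $p$, at the price of a factor depending only on $\tau$.

**Lower bounds.** Our main results show that little or no room is left in these three theorems.

**Theorem 3.4.** *Assume the Unique Games Conjecture. Fix $p\ge2$ and $\varepsilon>0$, let $k$ be part of the input, and put $s=p$. Then it is NP-hard to approximate*

(a) *tree costs within $2s-1-\varepsilon$, and tour costs within $s-\varepsilon$, when $d$ is the path distance in a tree of depth two with unit edges;*

(b) *tree costs or tour costs within $s-\varepsilon$, when $d$ is the Euclidean distance between integer points of the plane;*

(c) *tree costs or tour costs within $(s/2)^{1+\log\tau}$, under the $\tau$-inequality with any fixed $\tau>1$.*

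(See (6.2), (6.3) and (7.3) below.)

Tour costs in a tree are easy to compute. Hence the difficulty in (a) lies in choosing the assignment, and free evaluation of tours does not remove it.

**Theorem 3.5.** *The problem ${\rm Gap}(r,r-1,\delta)$ is NP-hard for every even $r\ge4$ and every $\delta>0$.* (See Section 8.)

**Theorem 3.6.** *Fix $p\ge4$ and $\varepsilon>0$, and let $s$ be the largest odd integer smaller than $p$. Then statements* (a)–(c) *of Theorem 3.4 hold without any conjecture. In particular, unless* P = NP, *no polynomial algorithm has a ratio bounded by an absolute constant for tree costs or for tour costs, even in the Euclidean plane.*

So if P ≠ NP, the threshold for metric tree costs lies in $[2p-3,2p-1]$ for even $p\ge4$, and in $[2p-5,2p-1]$ for odd $p\ge5$. Under the conjecture it is $2p-1$ for all $p\ge2$. For fixed $\tau\ge1$, Theorems 3.3 and 3.6 give the order $p^{1+\log\tau}$. Our hard instances have unbounded $k$, and we do not determine the threshold as a function of $k$ alone.

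## 4. The net heuristic

We assume the triangle inequality. All shortcuts in this section are taken inside a single clique, where (1.1) applies to every triple. Write $M_{\rm opt}=\{Z_1,\dots,Z_p\}$.

We first exhibit a good hub system. For either cost function, some closed walk of length at most $2c(Z_a)$ visits all of $Z_a$. Divide it into $m$ arcs of equal length, and select one vertex from each arc that contains one. Every vertex of $Z_a$ is within $2c(Z_a)/m$ of the selected set $N^*_a\subseteq Z_a$. For the hub system $N^*$, the optimal assignment supplies a feasible matching in each problem of Step 1. Therefore
$$\ell(N^*)\le\frac2m\,c(M_{\rm opt})\le\frac{\varepsilon}{2p^2}\,c(M_{\rm opt}).\tag{4.1}$$

Next we show that, for every partition of a clique $Z$ into sets $S_1,\dots,S_p$, possibly empty,
$$\sum_{a=1}^pc_{\rm tree}(S_a)\le(2p-1)\,c_{\rm tree}(Z).\tag{4.2}$$
The case $p=2$ is Lemma 1 of Johnson [15]. Root a minimum spanning tree of $Z$. Its depth-first walk traverses every edge once downwards and once upwards. Cut the walk at every visit to a vertex of $S_a$. Among the pieces between two consecutive cuts, keep those that end with the first visit to a vertex. After shortcutting, they form a spanning tree of $S_a$.

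An upward step into a vertex of $S_a$ ends a piece and is not a first visit. It therefore lies in no piece that was kept. Hence
$$c_{\rm tree}(S_a)\le2c_{\rm tree}(Z)-w_a,$$
where $w_a$ is the total length of the tree edges whose upper end is in $S_a$. Since $\sum_aw_a=c_{\rm tree}(Z)$, inequality (4.2) follows.

Now let $M_{N^*}=\{Y_1,\dots,Y_p\}$. The set $Y_a\cap Z_a$ contains $N^*_a$. Every other nonempty set $Y_a\cap Z_b$ is joined to $N^*_a$ by an edge of length at most $\ell(N^*)$. For tree costs, (4.1) and (4.2) thus give
$$c(M_{N^*})\le\sum_{b}\sum_{a}c(Y_a\cap Z_b)+p^2\ell(N^*)\le(2p-1+\varepsilon)\,c(M_{\rm opt}).\tag{4.3}$$

For tour costs, take a shortest tour of each set $Y_a\cap Z_b$ and two copies of each joining edge. This is a connected Eulerian multigraph on $Y_a$, which can be shortcut to a tour. As $c(Y_a\cap Z_b)\le c(Z_b)$, we get
$$c(M_{N^*})\le p\,c(M_{\rm opt})+2p^2\ell(N^*)\le(p+\varepsilon)\,c(M_{\rm opt}).\tag{4.4}$$
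This proves Theorem 3.2(a). Part (b) follows by comparing approximate tours in Step 3.

For an arbitrary hub system $N$, the same construction works if we add a tour of $N_a$ and join every nonempty set $Y_a\cap Z_b$ to it. It yields
$$c(M_N)\le p\,c(M_{\rm opt})+\Big[\sum_ac(N_a)+2p^2\ell(N)\Big].\tag{4.5}$$
The bracket can be computed in polynomial time, because $|N_a|\le m$. For $N=N^*$ it is at most $(1+\varepsilon)c(M_{\rm opt})$. Choosing the hub system with the smallest bracket proves Theorem 3.2(c).

**Example 4.1.** The single-hub heuristic of [4] combines minimum length matchings between one part and all the others. The multiple-hub heuristic tries every part as the hub. Let $g\ge2$, and take the graph with unit edges $xu_i$, $u_iv_j$ and $v_jy$ for $i,j\in[g]$, with its path distance. For each pair $(i,j)$ create two parts $A_{ij}$ and $B_{ij}$. Both have a vertex at each of $u_1,\dots,u_g,v_1,\dots,v_g$. In addition, $A_{ij}$ has a vertex at $x$ and $B_{ij}$ has one at $y$. Thus $p=2g+1$, and the optimal tree cost is at most $d(x,y)=3$.

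Suppose the hub is a part of type $A$. Every matching with $B_{ij}$ contains a chain from $x$ to $y$, and so has length at least 3. The heuristic may therefore match $x$ to $u_i$, $u_i$ to $v_j$ and $v_j$ to $y$, and every other location to itself. The cliques of the hub vertices $x,u_1,\dots,u_g$ then cost $g$ each, and the other $g$ cliques cost 1 each. Hubs of type $B$ are symmetric. The ratio of the multiple-hub heuristic can thus be as large as $(g^2+2g)/3=(p-1)(p+3)/12$. For tour costs, all these costs double and the ratio is the same.

## 5. The block heuristic

Mark the visits of the depth-first walk at which Step 3 lists a vertex. Consider a step from odd to even depth. If it goes down, it ends at a first visit, and if it goes up, it starts at a last visit. So one of its ends is marked. Every second step is of this kind, and hence cyclically consecutive marks are at most three steps apart. This is the classical tour in the cube of a tree [24], used under the $\tau$-inequality by Andreae and Bandelt [1]. Applied to a minimum spanning tree of a clique $Z$, it gives
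$$c_{\rm tree}(Z)\le c_{\rm tour}(Z)\le2\tau^2c_{\rm tree}(Z).\tag{5.1}$$

A walk in $F$ may alternate between two parts, and then (1.1) does not allow us to shortcut it. The lengths $d^+$ overcome this. We claim that, for every walk $u_0,\dots,u_t$ in $(V,E)$ with $t\ge1$, and all $x\in\Delta(u_0)$ and $y\in\Delta(u_t)$ from different parts,
$$d(x,y)\le2\tau^{\lceil\log t\rceil+3}\sum_{j=1}^td^+(u_{j-1},u_j).\tag{5.2}$$

Let first $t=1$, and write $u=u_0$ and $v=u_1$. If $x$ is not in the part of $v$, then
$$d(x,y)\le\tau\,(d(x,v)+\rho(v))\le\tau^2d^+(u,v).$$
If $x$ is in the part of $v$, choose $z\in\Delta(u)$ outside the parts of $x$ and $y$. The previous case applies to $z$ and $y$, and $d(x,z)\le\tau\rho(u)$. Hence $d(x,y)\le2\tau^3d^+(u,v)$. For $t\ge2$, choose $z\in\Delta(u_{\lceil t/2\rceil})$ outside the parts of $x$ and $y$. Apply (1.1) to $\{x,y,z\}$ and use induction on the two halves of the walk. This proves (5.2).

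Let $M$ be any assignment, and take a shortest tour of each of its cliques. A vertex forms a triangle with its two neighbors on its tour, so $\sum_u\rho(u)\le2c_{\rm tour}(M)$. The $d^+$-length of these tours is therefore at most $5c_{\rm tour}(M)$. Since cliques are balanced,
$$d^+(F)\le10\,c_{\rm tour}(M).\tag{5.3}$$

A clique formed from a tree $T$ of $F$ has one vertex in each block. Its marks therefore cut the closed walk of $T$ into pieces of at most $6p$ steps. By (5.2), its tour cost is at most $4\tau^{\lceil\log p\rceil+6}d^+(T)$. Each tree produces at most $p$ cliques, so (5.3) gives
$$c_{\rm tour}(M_{\rm block})\le40\,p\,\tau^{\lceil\log p\rceil+6}\,c_{\rm tour}(M).\tag{5.4}$$
Together with (5.1), this proves Theorem 3.3.

## 6. Tree metrics

In this section and the next we reduce ${\rm Gap}(p,s,\delta)$ to assignment problems with $p$ cliques. By (2.1), this proves Theorem 3.4. By Theorem 3.5, it proves Theorem 3.6 for even $p$.

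For odd $p$ in Theorem 3.6, take the instance with $p-1$ cliques and add one vertex to every part, all at one remote location. The new vertices form a clique of cost zero. An assignment that separates them has a clique containing both old and new vertices. If the location is far enough away, such an assignment costs more than any assignment of the old instance. The optimum is thus unchanged.

Both reductions follow one scheme. Let $W=[n]$ be the vertex set of the hypergraph. By taking disjoint copies, we may assume that $n$ exceeds any given constant. We place vertices at *locations*, and the length of an edge depends only on the locations of its ends. Vertices at the same location are at distance zero. Thus the tree cost of a clique is that of the set of locations it visits, and a tour of these locations gives a tour of the clique of the same length.

There is one location called the *depot*. Every $w\in W$ has a *row* of locations. It consists of some *relays* and of *terminals* $(w,t)$, where $t$ ranges over a set of *columns* common to all rows. We create three kinds of parts:

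* for each hyperedge $e$ and each column $t$, a part with one vertex at $(w,t)$ for every $w\in e$;
* for each relay, a part with one vertex at the relay and $p-1$ vertices at the depot;
* one part with all $p$ vertices at the depot.

Because of the last part, every clique visits the depot.

In the Yes case, a partial coloring $\chi$ defines an assignment $M_\chi=\{Y_1,\dots,Y_p\}$ as follows. For each hyperedge $e$, extend the colors on $e$ to a bijection $e\to[p]$, and use this bijection in every column. Give the relay vertices of row $w$ to $Y_{\chi(w)}$, or to $Y_1$ if $w$ is uncolored. Complete the cliques with the vertices at the depot. A colored row is then visited by just one clique.

In the No case, consider any clique and any column $t$. The rows $w$ in which the clique visits $(w,t)$ form a cover. Summing over the cliques of an arbitrary assignment $M$, we obtain
$$\sum_{Y\in M}|\{w:Y\text{ visits }(w,t)\}|\ge(s-p\delta)\,n\qquad\text{for every column }t.\tag{6.1}$$

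For part (a) of the theorems, use $B$ columns and one relay in each row. Join each relay by unit edges to the depot and to the $B$ terminals of its row. Let $d$ be the path distance in this tree.

Consider tree costs. In $M_\chi$, a colored row is connected to the depot through its relay at cost at most $B+1$. In an uncolored row, each clique can join its locations directly to the depot at cost at most $2B+1$.

In the No case, root a minimum spanning tree of the locations of each clique at the depot. The edge from a terminal to its parent has length at least 2, unless the parent is the relay of that row. Each relay belongs to only one clique, so this exception saves at most $nB$ in total. With (6.1) we get
$$\begin{aligned}c_{\rm tree}(M_{\rm opt})&\le(1+2p\delta)\,n(B+1)&&\text{in the Yes case},\\c_{\rm tree}(M_{\rm opt})&\ge(2s-1-2p\delta)\,nB&&\text{in the No case}.\end{aligned}\tag{6.2}$$

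The tour cost of a clique is twice the number of edges in the smallest subtree containing its locations. A row contributes at most $B+1$ edges to this subtree, and each visited terminal contributes an edge of its own. Hence
$$\begin{aligned}c_{\rm tour}(M_{\rm opt})&\le2(1+p\delta)\,n(B+1)&&\text{in the Yes case},\\c_{\rm tour}(M_{\rm opt})&\ge2(s-p\delta)\,nB&&\text{in the No case}.\end{aligned}\tag{6.3}$$
Taking $B$ large and $\delta$ small proves part (a) of Theorems 3.4 and 3.6.

## 7. Planar instances

Put $q=1+\log\tau$. For points of the plane let $d(x,y)=\|x-y\|^q$. The $\tau$-inequality holds because $(a+b)^q\le2^{q-1}(a^q+b^q)$ for $a,b\ge0$.

Fix an integer $L$ with $1\le L\le s$, and let $B=n^{\lceil q\rceil}$. We use the scheme of Section 6, with the depot at the origin. The relays of row $w$ are the points $(j,wL)$ for $j=0,1,\dots,BL$. Its terminal in column $t$ is the point $(tL,wL)$, for $t=0,1,\dots,B$. Thus every terminal is also a relay. The other $nB(L-1)$ relays are called *inner*. Each of them carries exactly one vertex.

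We first bound the tour cost of $M_\chi$ in the Yes case. A clique that meets a row visits either all its relays or exactly its terminals. Traversing the row from end to end costs $BL$ in the first case and $BL^q$ in the second. A colored row is met by one clique, which visits all its relays.

Let each clique start at the depot and traverse its rows in increasing order, alternately to the right and to the left. If the number of its rows is odd, it treats the last one differently: it moves right on every second location that it has to visit, and comes back on the remaining ones. This costs at most $B(2L)^q$. The upward jumps cost at most $(nL)^q$ together, since $q\ge1$. The final return to the depot costs at most $((n+1)L)^q$. Therefore
$$\begin{aligned}c_{\rm tour}(M_\chi)&\le nBL+\delta npBL^q+p\,\big[B(2L)^q+2((n+1)L)^q\big]\\&=nB\,\big(L+p\delta L^q+O(1/n)\big),\end{aligned}\tag{7.1}$$
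where the implied constant depends only on $p$ and $\tau$.

Now consider the No case. Suppose a clique $Y$ visits $a_Y$ terminals and $b_Y$ inner relays. Join two of its locations if their Euclidean distance is less than $L$. In the resulting graph the depot is isolated, and every other component lies in one row. Between two successive terminals of a component there must be an inner relay of $Y$. Hence there are at least $a_Y-b_Y$ components besides the depot. An edge between different components has length at least $L^q$, so
$$c_{\rm tree}(Y)\ge L^q(a_Y-b_Y).$$
Summing over the cliques of any assignment $M$ and using (6.1), we find
$$c_{\rm tree}(M)\ge nB\,L^q\,(s+1-L-p\delta).\tag{7.2}$$

A tree cost never exceeds the corresponding tour cost, so (7.1) and (7.2) hold for both cost functions. For small $\delta$ and large $n$, the quotient of the two bounds is arbitrarily close to
$$L^{\log\tau}\,(s+1-L).\tag{7.3}$$
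For $\tau=1$ and $L=1$ this equals $s$, which proves part (b) of Theorems 3.4 and 3.6. For $L=\lceil s/2\rceil$ it exceeds $(s/2)^{1+\log\tau}$, which proves part (c).

If rational lengths are required in (c), replace the length $d$ of each pair of distinct locations by a rational number in $[d+\gamma,d+2\gamma]$, for a small $\gamma>0$. This preserves (1.1) and changes costs by a factor of at most $1+2\gamma$.

## 8. Almost partite hypergraphs

It remains to prove Theorem 3.5. Fix an even $r\ge4$ and a small rational $\delta>0$. We use two published results.

A *2-to-1 game* is a bipartite multigraph with a rational probability distribution on its edges. Every edge $e=(u,v)$ carries a map $\pi_e:[2R]\to[R]$ under which each element has exactly two preimages. A labeling $\Lambda$ gives labels from $[2R]$ to the left vertices and labels from $[R]$ to the right vertices. It *satisfies* $e$ if $\pi_e(\Lambda(u))=\Lambda(v)$. The *value* of the game is the largest probability with which a labeling satisfies a random edge. The 2-to-1 Games Theorem [9, 19] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

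The second result is Friedgut's theorem [12], in its form for product spaces [21, Chapter 10]. Let $f$ be a Boolean function on a power of a finite probability space whose atoms have probability at least $\lambda$. Suppose that the sum, over all coordinates $j$, of the probability that resampling coordinate $j$ changes $f$ is at most $C$. Then, for every $\zeta>0$, the function $f$ agrees with probability at least $1-\zeta$ with a Boolean function of at most $K_0$ coordinates. Here $K_0$ depends only on $C$, $\lambda$ and $\zeta$.

The combination of monotone families with Friedgut's theorem follows Dinur and Safra [11] and Khot and Regev [20]. An alphabet of colors with one extra symbol was used in [10]. Projecting a single coordinate of a tuple of labels is Khot's smoothing device [18]. To these we add a coupling that makes two strings from each of $r/2$ families share the $r$ colors without repetition.

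**Monotone families.** Let $\Omega=[r]\cup\{*\}$, and let $\Sigma$ be a finite nonempty set. Let $\mu_\theta$ be the product measure on $\Omega^\Sigma$ in which each coordinate is $*$ with probability $\theta$, and is otherwise uniform in $[r]$. A family $A\subseteq\Omega^\Sigma$ is *monotone* if it is closed under replacing a $*$ by a color.

**Lemma 8.1.** *There are positive integers $K_0$ and $K$, depending only on $r$ and $\delta$, with the following property. Let $A$ be monotone with $\mu_{\delta/2}(A)\ge1/r+\delta/2$. Then there are $\theta\in[\delta/4,\delta/2]$, sets $J\subseteq J'\subseteq\Sigma$ with $|J|\le K_0$ and $1\le|J'|\le K$, and strings $y,y'\in\Omega^J$ such that:*

(i) *$y$ and $y'$ do not have the same color in any coordinate;*

(ii) *for every $S\subseteq\Sigma\setminus J'$ with $|S|\le rK_0$, a $\mu_\theta$-random string, overwritten by $y$ on $J$ and by $*$ on $S$, lies in $A$ with probability greater than $1-1/r$. The same holds for $y'$.*

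*Proof.* Let $I_j(\theta)$ be the $\mu_\theta$-probability that $x\in A$ and that replacing $x_j$ by $*$ takes $x$ out of $A$. Differentiating one coordinate at a time and using monotonicity, we get
$$\frac{d}{d\theta}\mu_\theta(A)=-\frac1{1-\theta}\sum_jI_j(\theta).$$
By the mean value theorem, some $\theta\in[\delta/4,\delta/2]$ satisfies
$$\sum_jI_j(\theta)\le4/\delta,\qquad\mu_\theta(A)\ge1/r+\delta/2.\tag{8.1}$$
Fix this $\theta$. Every symbol has probability at least $\lambda=\delta/(4r)$. Resampling coordinate $j$ changes membership in $A$ with probability at most $2I_j(\theta)$. Friedgut's theorem, with $\zeta=\delta/(8r)$, gives a set $J$ of at most $K_0$ coordinates and a Boolean function $g$ of $x_J$ that differs from the indicator of $A$ with probability at most $\zeta$.

Let $A_0$ be the set of $z\in\Omega^J$ with $\Pr(x\in A\mid x_J=z)\ge1-1/(2r)$. The strings $z\notin A_0$ with $g(z)=1$ have measure at most $2r\zeta$. Hence
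$$\mu_\theta(A_0)\ge\mu_\theta(A)-(2r+1)\zeta>1/r.$$
The $r$ cyclic shifts of the colors, applied to all coordinates at once and fixing $*$, preserve $\mu_\theta$. By averaging, some string is mapped into $A_0$ by two different shifts. Its two images $y$ and $y'$ satisfy (i).

Put $\xi=\lambda^{(r+1)K_0}/(4r^2K_0)$. Let $J'$ consist of $J$, all $j$ with $I_j(\theta)\ge\xi$, and one arbitrary coordinate. By (8.1), we may take $K=K_0+\lceil4/(\delta\xi)\rceil+1$.

For (ii), first overwrite $J$ by $y$. The string now lies in $A$ with probability at least $1-1/(2r)$. Then overwrite the coordinates of $S$ one at a time. Before each step, the string has the law $\mu_\theta$ conditioned on the values of at most $(r+1)K_0$ coordinates. So the step takes it out of $A$ with probability at most $\xi\lambda^{-(r+1)K_0}$. The total loss is at most $1/(4r)$. The argument for $y'$ is the same. $\square$

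**The construction.** Choose
$$D=K^2+\lceil6rK^2/\delta\rceil,\qquad\eta=\min\{1/D^2,\ \delta/(2D)\},$$
and take a 2-to-1 game as in the theorem for this $\eta$.

A *bundle* is a sequence $b=(e_1,\dots,e_D)$ of edges $e_h=(u_h,v_h)$. In a random bundle the edges are drawn independently. The label set of a bundle is $\Sigma=[2R]^D$. For $h\in[D]$, the *port* of the pair $(b,h)$ is
$$(h;\,u_1,\dots,u_{h-1},v_h,u_{h+1},\dots,u_D).$$
Its label set is $[2R]^{h-1}\times[R]\times[2R]^{D-h}$. Let $\Pi_{b,h}$ map $\Sigma$ onto this set by applying $\pi_{e_h}$ to coordinate $h$. Each label of the port has exactly two preimages.

We first build a weighted hypergraph whose hyperedges are ordered $r$-tuples, with repetitions allowed. Its vertices are the pairs $(b,x)$ with $x\in\Omega^\Sigma$, and the weight of $(b,x)$ is $\Pr(b)\,\mu_{\delta/2}(x)$. Take any pairs $(b_1,h),\dots,(b_{r/2},h)$ with a common port, and write $\Pi_t=\Pi_{b_t,h}$. The vertices
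$$(b_t,x^t),\ (b_t,\tilde x^t)\qquad(t=1,\dots,r/2)$$
form a hyperedge if the following condition holds:
$$\begin{gathered}\text{whenever }\Pi_1(j_1)=\dots=\Pi_{r/2}(j_{r/2}),\text{ no color occurs twice}\\\text{among the }r\text{ symbols }x^t_{j_t},\ \tilde x^t_{j_t}\quad(t=1,\dots,r/2).\end{gathered}\tag{8.2}$$
Since $r$, $D$ and $R$ are constants, the construction takes polynomial time.

**The Yes case.** Let $\Lambda$ satisfy a random edge with probability at least $1-\eta$. If $\Lambda$ satisfies all edges of $b$, put $\chi(b,x)=x_j$ with $j=(\Lambda(u_1),\dots,\Lambda(u_D))$. Otherwise put $\chi(b,x)=*$. The uncolored vertices have weight at most $\delta/2+D\eta\le\delta$.

In a hyperedge, the labels $j$ of the fully satisfied bundles all project to the label that $\Lambda$ induces on the common port. For the other bundles, choose any preimage of that label. Then (8.2) shows that no color occurs at two positions of the hyperedge.

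**The No case.** Let the game have value at most $\eta$. Suppose that a set $U$ of weight greater than $1/r+\delta$ contains no hyperedge, and put $A_b=\{x:(b,x)\in U\}$. Condition (8.2) remains true when colors are replaced by $*$. So we may enlarge every $A_b$ to its monotone closure without creating a hyperedge in $U$.

Call $b$ *heavy* if $\mu_{\delta/2}(A_b)\ge1/r+\delta/2$. A random bundle is heavy with probability at least $\delta/2$. For each heavy $b$, take $\theta_b,J_b,J'_b,y_b,y'_b$ from Lemma 8.1. Call $(b,h)$ *active* if $b$ is heavy and $\Pi_{b,h}$ is injective on $J'_b$. Two distinct labels have the same image under $\Pi_{b,h}$ only if they differ in coordinate $h$ alone. Thus a heavy bundle is active for at least $D-K^2$ indices $h$.

We claim that no $r/2$ active pairs $(b_t,h)$ with a common port have pairwise disjoint sets $\Pi_t(J'_{b_t})$. Suppose otherwise. We generate a hyperedge at random, and show that it lies in $U$ with positive probability.

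Independently for each label $i$ of the port, draw a uniformly random ordering $(\alpha_1,\beta_1,\dots,\alpha_{r/2},\beta_{r/2})$ of $[r]$. For each $t$, write $\Pi_t^{-1}(i)=\{j,j'\}$ and put
$$(x^t_j,\tilde x^t_j)=(\alpha_t,\beta_t),\qquad(x^t_{j'},\tilde x^t_{j'})=\begin{cases}(\alpha_t,\beta_t)&\text{with probability }1/r,\\(\beta_t,\alpha_t)&\text{otherwise}.\end{cases}\tag{8.3}$$
These strings satisfy (8.2). The pair $(x^t_j,x^t_{j'})$ is uniform on $[r]^2$: it takes each diagonal value with probability $1/r^2$, and each other value with probability $(1-1/r)/(r(r-1))=1/r^2$. The same is true for $\tilde x^t$. So each of the $r$ strings is uniform on $[r]^\Sigma$. Now replace each symbol of $x^t$ and $\tilde x^t$ by $*$, independently with probability $\theta_{b_t}$. Both strings then have the law $\mu_{\theta_{b_t}}$, and (8.2) still holds.

Put $P=\bigcup_t\Pi_t(J_{b_t})$ and $S_t=\Pi_t^{-1}(P)\setminus J_{b_t}$. Then $|S_t|\le rK_0$. The set $S_t$ misses $J'_{b_t}$, because the projected sets are disjoint and $\Pi_t$ is injective on $J'_{b_t}$. On $J_{b_t}$, overwrite $x^t$ by $y_{b_t}$ and $\tilde x^t$ by $y'_{b_t}$. On $S_t$, overwrite both by $*$.

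Nothing changes at the preimages of labels outside $P$. At the preimages of a label in $P$, colors remain for only one value of $t$, and Lemma 8.1(i) excludes a repetition. So (8.2) holds. By Lemma 8.1(ii), each of the $r$ vertices lies outside $U$ with probability less than $1/r$. With positive probability all of them lie in $U$. This contradiction proves the claim.

For each port, take a maximal disjoint collection among the sets $\Pi_{b,h}(J'_b)$ of its active pairs. By the claim, its union has at most $rK$ elements. By maximality, the union meets every one of these sets. Label the port by a uniformly random element of the union, or arbitrarily if it has no active pair. Independently, label each heavy bundle $b$ by a uniformly random element of $J'_b$, and the other bundles arbitrarily.

Say that $h$ is *consistent* for $b$ if $\Pi_{b,h}$ maps the label of $b$ to the label of the port of $(b,h)$. Let $\nu(b)$ be the number of consistent indices. For an active pair, consistency has probability at least $1/(rK^2)$. Hence we can fix the labels so that
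$$\mathbb E_b\,\nu(b)\ge\frac\delta2\cdot\frac{D-K^2}{rK^2}\ge3.\tag{8.4}$$

On the other hand, let $h\ne h'$, and fix all edges of the random bundle except $e_h$. The port of $(b,h')$ now depends only on $u_h$, and the port of $(b,h)$ only on $v_h$. The $h$th coordinates of their labels therefore define a labeling of the original game. If $h$ and $h'$ are both consistent, this labeling satisfies $e_h$. This has probability at most $\eta$. Since $\nu\le1+\binom\nu2$ for all integers $\nu\ge0$, we obtain
$$\mathbb E_b\,\nu(b)\le1+D^2\eta\le2,$$
contrary to (8.4). Thus every set containing no hyperedge has weight at most $1/r+\delta$.

**Removing weights and repetitions.** Suppose the weighted hypergraph has $n_0$ vertices, and let $Q=\lceil rn_0/\delta\rceil$. Replace a vertex of weight $\omega$ by $\lceil\omega Q\rceil$ copies, so that there are $n\ge Q$ copies in all. As hyperedges, take all sets of $r$ distinct copies whose originals, in some order, form a hyperedge.

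In the Yes case, the copies inherit a partial coloring with at most $\delta Q+n_0\le2\delta n$ uncolored vertices. In the No case, consider a set of copies containing no hyperedge. The originals that have at least $r$ copies in this set contain no hyperedge either. So the set has at most $(1/r+\delta)Q+rn_0\le(1/r+2\delta)n$ elements, and every cover has at least $((r-1)/r-2\delta)n$ elements. Hence ${\rm Gap}(r,r-1,2\delta)$ is NP-hard. As $\delta$ was arbitrarily small, Theorem 3.5 follows.
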